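# On the infinite horizon optimal trajectory as a turnpike for almost every perturbation of a discounted optimal control problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that, for almost every time-invariant perturbation of the stage cost in an explicit random family, the finite horizon optimal trajectories of a discounted discrete time problem follow the infinite horizon optimal trajectory during all but the last $O(\sqrt{N\log N})$ of their $N$ steps. No convexity, dissipativity or stability is assumed. We prove this in two settings. For smooth problems with interior near optimal solutions, controllable linearizations and a regular Hamiltonian, the perturbation is a small smooth function of the state and the result holds for almost every initial value. For arbitrary systems with bounded cost, it holds for any given finite-valued observation of the trajectory, with a perturbation acting on one additional filter state. In the second setting the order $\sqrt{N\log N}$ is sharp.

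**Keywords:** turnpike property, discounted optimal control, finite and infinite horizon, prevalence, isolation lemma

## 1 Introduction

An optimal control problem has the turnpike property if its solutions on long horizons spend most of their time near a path that does not depend on the horizon. The term goes back to Dorfman, Samuelson and Solow [7]. In most of the control literature the path is an equilibrium, and the property is derived from strict dissipativity or from hyperbolicity of the optimality system, see [8, 21].

Finite horizon problems are often solved as substitutes for infinite horizon problems, so it matters whether the two behave alike. Zaslavski [23] derived the finite horizon turnpike property from its infinite horizon version. Grüne, Kellett and Weller [11], whose paper is our starting point, studied both implications and included discounting. These results concern trajectories that approach an equilibrium. With discounting, this is a special situation. The available criteria restrict the discount factor [10, 12], and every $C^2$ self-map of a compact convex set is the optimal feedback of some discounted problem [4]. One would therefore like to know how much of a finite horizon solution reproduces the infinite horizon solution, *whatever the latter does*.

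The answer is "all but a bounded final part" under uniform convexity, which is the early turnpike theorem of mathematical economics [17], and for finite state and control sets [20]. Beyond these cases, uniqueness of the optimum yields agreement on each fixed initial interval as the horizon $N$ grows [1, 2]; see [6] for recent convergence results. This does not say which proportion of the horizon is covered. The Baire generic turnpike theorems for nonautonomous problems in [22] perturb the cost in a time-dependent way. We are not aware of a result that covers most of the horizon for nonconvex autonomous discounted problems with unrestricted optimal dynamics. The difficulty is that a time-invariant perturbation meant to break a near tie at time $k$ also acts at all earlier times, with exponentially larger weights.

In this paper we show that an arbitrarily small time-invariant random potential, added to the stage cost, almost surely turns the infinite horizon optimal trajectory $x^*$ into a turnpike. For smooth problems satisfying interiority, controllability and regularity conditions, and for almost every initial value, the optimal trajectories for horizon $N$ and discount factor $\beta$ satisfy
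$$d(x(k),x^*(k))\le C\,e^{\sqrt{k\log(k+2)}}\,\beta^{\gamma(N-k)},\qquad k=0,\dots,N,$$
with $\gamma>0$ (Theorem 4.4). In the same setting, the finite and infinite horizon turnpike properties for optimal trajectories are equivalent for almost every individual initial value and for all closed sets in place of an equilibrium (Theorem 4.5). Without the perturbation, the two solutions can differ on a positive fraction of the horizon for almost every initial value (Example 4.6).

For arbitrary constrained systems with bounded cost we prove a version for finite-valued observations, such as the control itself if the control set is finite. Here the potential acts on one additional filter state (Theorem 5.1). In both settings the final part left uncovered has length $O(\sqrt{N\log N})$. In the second setting this order cannot be improved (Theorem 5.2).

The proofs build on the isolation lemma [19]. Its probability bound is proportional to the number of slopes that the optimal value can have as a function of one cost coefficient; see [14] for its use in finite deterministic decision processes. In our problem this number may grow exponentially with time. The new step is to perturb in directions which count the occurrences of a long word in the itinerary of a trajectory. These directions have subexponentially many slopes, and yet they detect every branching of two trajectories. Perturbing by potentials is an idea of Mañé [15], and similar multiscale random perturbations are used in ergodic optimization [3].

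The paper is organized as follows. Section 2 defines the problem and the random potential. Section 3 contains the isolation estimate. Section 4 treats smooth problems, and Section 5 treats arbitrary systems and proves sharpness. Section 6 lists conclusions and open questions.

## 2 Setting and preliminaries

For $\beta\in(0,1)$ and $N\in\mathbb N\cup\{\infty\}$ we study the problem
$$\underset{u\in\mathbb U^N(x_0)}{\text{minimize}}\ J_N(x_0,u):=\sum_{k=0}^{N-1}\beta^k\big[\ell(x(k),u(k))+g(y(k))\big], \tag{2.1}$$
where
$$x(k+1)=f(x(k),u(k)),\qquad y(k)=h(x(k)),\qquad x(0)=x_0. \tag{2.2}$$
Here $f:X\times U\to X$ for metric spaces $X$ and $U$, and $\mathbb X\subseteq X$, $\mathbb U\subseteq U$ are constraint sets. We put $\mathbb Y:=\{(x,u)\in\mathbb X\times\mathbb U\mid f(x,u)\in\mathbb X\}$ and assume that each $x\in\mathbb X$ occurs in some pair in $\mathbb Y$. The set $\mathbb U^N(x_0)$ consists of the controls with $(x(k),u(k))\in\mathbb Y$ for all $k<N$. Trajectories are always admissible in this sense. The stage cost $\ell$ is bounded on $\mathbb Y$, and the output map $h:\mathbb X\to\mathbb R^{n_y}$ and the *potential* $g$ are bounded. We write $|\cdot|$ for the maximum norm, set $\beta^\infty:=0$, and abbreviate
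$$\Lambda(k):=\sqrt{k\log(k+2)}.$$

The optimal value is denoted by $V_N(x_0)$, or by $V_N^g(x_0)$ if the potential matters. A trajectory is *$\delta$-optimal for the horizon $N$* if $J_N(x_0,u)\le V_N(x_0)+\delta$. Estimating the tails of the series gives the following fact, with $C_0:=2\sup|\ell+g\circ h|/(1-\beta)$.

**(E)** Every infinite extension of a trajectory that is $\delta$-optimal for the horizon $N$ is $(\delta+C_0\beta^N)$-optimal for the infinite horizon.

The *residual* of $(x,u)\in\mathbb Y$ is
$$D_g(x,u):=\ell(x,u)+g(h(x))+\beta V^g_\infty(f(x,u))-V^g_\infty(x).$$
It is nonnegative by dynamic programming, and
$$J_\infty(x_0,u)-V_\infty(x_0)=\sum_{k=0}^\infty\beta^kD_g(x(k),u(k)),\qquad |D_g-D_{g'}|\le\frac{2\|g-g'\|_\infty}{1-\beta}. \tag{2.3}$$

To define the random potential, fix a smooth function $\psi\ge0$ supported in $[-1,1]^{n_y}$ whose integer translates sum to $1$. For each *level* $L\in\mathbb N_0$ let
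$$\psi_{L,z}(y):=\psi(2^Ly-z),\qquad Z_L:=\{z\in\mathbb Z^{n_y}\mid \operatorname{dist}(2^{-L}z,h(\mathbb X))\le2^{-L}\}.$$
Then $\#Z_L=O(2^{n_yL})$, and $\sum_{z\in Z_L}\psi_{L,z}=1$ on $h(\mathbb X)$. Given an integer $r\ge2$ and $\sigma>0$, we set
$$g:=\sum_{L=0}^\infty\sigma_L\sum_{z\in Z_L}\xi_{L,z}\psi_{L,z},\qquad \sigma_L:=\sigma2^{-(r+1)L}, \tag{2.4}$$
with independent coefficients $\xi_{L,z}$, uniformly distributed on $[-1,1]$. Every such $g$ has $C^r$-norm $O(\sigma)$. The potential is drawn once, so (2.1) is deterministic and time-invariant. "Almost every $g$" refers to this distribution, in the spirit of prevalence [13].

## 3 An isolation estimate

In this section $x_0$ is fixed and the horizon is infinite. We begin with the form of the isolation lemma that we need.

**Lemma 3.1:** Let $J,\Phi$ be bounded real functions on a set, and let $v\in\mathbb R$ and $\delta,\Delta>0$. Consider the set of all $t\in\mathbb R$ for which $J+t\Phi$ has both a $\delta$-minimizer with $\Phi\le v$ and a $\delta$-minimizer with $\Phi\ge v+\Delta$. Its diameter is at most $2\delta/\Delta$.

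**Proof.** Let $t<t'$ belong to the set. Take a $\delta$-minimizer $\tau$ for $t$ with $\Phi(\tau)\le v$, and a $\delta$-minimizer $\tau'$ for $t'$ with $\Phi(\tau')\ge v+\Delta$. Adding the inequalities
$$(J+t\Phi)(\tau)\le(J+t\Phi)(\tau')+\delta,\qquad (J+t'\Phi)(\tau')\le(J+t'\Phi)(\tau)+\delta$$
gives $(t'-t)\Delta\le2\delta$. $\square$

A sequence of words $W_j$ of length $m$ is called a *chain* if $W_j=a_ja_{j+1}\cdots a_{j+m-1}$ for one sequence of letters $a_j$. The alphabet is arbitrary. The next lemma collects two overlap properties in the spirit of [9].

**Lemma 3.2:** (a) Fix a word $w$ and an interval of at most $k$ integers. As the chain varies, the set of those $j$ in the interval with $W_j=w$ takes at most $(m+1)^{2\lceil k/m\rceil}$ values.

(b) Let two chains satisfy $W_{i-1}=W'_{i-1}$ and $W_i\ne W'_i$, and put $\mu:=\lfloor(m-1)/2\rfloor$. Then
$$W_i\notin\{W'_i,\dots,W'_{i+\mu}\}\quad\text{or}\quad W'_i\notin\{W_i,\dots,W_{i+\mu}\}.$$

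**Proof.** (a) In a block of at most $m$ consecutive positions, the first and the last occurrence of $w$ overlap. They determine all letters between them, and hence all occurrences in the block. Thus each block admits at most $(m+1)^2$ patterns.

(b) Put $e:=i+m-1$. Then $a_j=a'_j$ for $i\le j<e$, and $a_e\neq a'_e$. If the assertion fails, there are $t,t'\in\{1,\dots,\mu\}$ with $a_{j+t}=a'_j$ and $a'_{j+t'}=a_j$ for $i\le j\le e$. Since $e-t-t'\ge i$, we obtain the contradiction
$$a'_e=a_{e-t'}=a'_{e-t-t'}=a_{e-t-t'}=a'_{e-t}=a_e.\qquad\square$$

**Definition 3.3:** A *labeling* of level $L$ maps $Z_L$ to words of length $m$. A point $y\in h(\mathbb X)$ *has the label* $W$ if all $z\in Z_L$ with $|2^{-L}z-y|\le2^{-L}$ are mapped to $W$. Given integers $k>\nu\ge0$, the labeling *separates* two trajectories at time $k$ if the following holds.

- (i) For $j\le k+m$ their outputs $y(j),y'(j)$ have labels $W_j,W'_j$, and for $\nu\le j\le k+m$ these labels form two chains.
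- (ii) $W_j=W'_j$ for $j\le\nu$, and $W_k\ne W'_k$.

In words, from time $\nu$ on the label of a single point records $m$ steps of the itinerary, and the two itineraries start together but part by time $k$.

**Proposition 3.4:** Let $k>\nu\ge0$, $m\ge\Lambda(k)$, $\beta^{m/2}\le(1-\beta)/2$ and $\delta>0$. Fix a labeling of level $L$ and all coefficients in (2.4) of levels other than $L$. Then the outer probability that the labeling separates some pair of $\delta$-optimal trajectories at time $k$ is at most
$$2^{\nu+2}\,(\#Z_L)^2\,\sigma_L^{-1}\,e^{6m}\,\beta^{-k}\delta. \tag{3.1}$$

**Proof.** For a word $w$ in the range of the labeling, let $I_w\subseteq Z_L$ be its preimage, and define
$$\varphi_w:=\sum_{z\in I_w}\psi_{L,z},\qquad \Phi_w:=\sum_{j=0}^\infty\beta^j\varphi_w(y(j)).$$
We have $0\le\varphi_w\le1$. At a point with label $W$, the value of $\varphi_w$ is $1$ if $W=w$ and $0$ otherwise.

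Consider a separated pair, and let $i\in\{\nu+1,\dots,k\}$ be the first time at which the labels differ. By Lemma 3.2(b), after possibly exchanging the trajectories, $w:=W_i$ is not among $W'_i,\dots,W'_{i+\mu}$. Put $v:=\sum_{j<i,\,W_j=w}\beta^j$. Since $\mu+1\ge m/2$, the values $\Phi_w$ and $\Phi_w'$ for the two trajectories satisfy
$$\Phi_w\ge v+\beta^i,\qquad \Phi'_w\le v+\frac{\beta^{i+\mu+1}}{1-\beta}\le v+\frac{\beta^i}2. \tag{3.2}$$

We count the possible triples $(w,i,v)$. By Lemma 3.2(a) there are at most
$$\#Z_L\cdot k\cdot2^\nu(m+1)^{2\lceil k/m\rceil}\le 2^\nu\,\#Z_L\,e^{6m}.$$
Here we used $k\le m^2$ and $k\log(m+1)\le m^2$. The last inequality holds for $m=\Lambda(k)$ because $\Lambda(k)\le k+1$, and then for larger $m$ because $\log(m+1)/m^2$ is decreasing.

Now fix a triple. Let $\mathcal S$ be the set of coefficient vectors $\xi\in[-1,1]^{Z_L}$ for which two trajectories with $J_\infty<V_\infty+2\delta$ satisfy (3.2). This set is relatively open. Let $\mathbf e$ be the indicator vector of $I_w$. Replacing $\xi$ by $\xi+t\mathbf e$ adds $t\sigma_L\Phi_w$ to the cost. By Lemma 3.1, on each such line the parameters $t$ belonging to $\mathcal S$ lie in an interval of length $8\delta/(\sigma_L\beta^k)$.

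Every point of the cube has the form $\xi^0+t\mathbf e$ with $\xi^0$ in one of the faces $\{\xi_z=-1\}$, $z\in I_w$, and these parametrizations have Jacobian $1$. Hence $\mathcal S$ has probability at most $4\,\#Z_L\,\delta/(\sigma_L\beta^k)$. Summing over the triples yields (3.1). $\square$

## 4 The smooth case

In this section the potential depends on the state only. We first define the property to be established.

**Definition 4.1:** (trajectory turnpike property) Problem (2.1) has the *trajectory turnpike property* at $x_0$ with exponent $\gamma>0$ if there are an infinite horizon optimal trajectory $x^*$ from $x_0$ and $C>0$ such that the following holds. For all $N\in\mathbb N\cup\{\infty\}$ and $\delta\ge0$, every trajectory from $x_0$ that is $\delta$-optimal for the horizon $N$ satisfies
$$d(x(k),x^*(k))\le C\,e^{\Lambda(k)}\big(\beta^{N-k}+\beta^{-k}\delta\big)^\gamma\qquad\text{for all integers }0\le k\le N. \tag{4.1}$$

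For $\delta=0$ and $c:=2/(\gamma|\log\beta|)$, inequality (4.1) gives
$$d(x(k),x^*(k))\le Ce^{-\Lambda(N)}\qquad\text{for }k\le N-c\Lambda(N).$$
In particular, the averages of any continuous function over the first $N$ points of $x$ and of $x^*$ differ by $o(1)$ when $\mathbb X$ is compact. Bounded terminal costs are covered by $\delta=O(\beta^N)$. The definition also implies that $x^*$ is unique, so it cannot hold at initial values with several optimal state trajectories.

**Assumption 4.2:** $X$ is $\mathbb R^n$ or the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, and $h$ is the identity or the standard embedding of $\mathbb T^n$ in $\mathbb R^{2n}$, respectively. Moreover, $U=\mathbb R^{n_u}$, the sets $\mathbb X$ and $\mathbb U$ are compact, $f$ and $\ell$ are $C^2$ on $X\times U$, and the following holds.

- (i) There is $\eta_0>0$ such that, for all $(x,u)\in\mathbb Y$ with $D_0(x,u)\le\eta_0$, the $\eta_0$-balls around $u$ and $f(x,u)$ lie in $\mathbb U$ and $\mathbb X$, respectively.
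- (ii) There is $\nu\ge1$ such that, along every trajectory of length $\nu$, the derivative of $x(\nu)$ with respect to $(u(0),\dots,u(\nu-1))$ has rank $n$.
- (iii) For each $x\in\mathbb X$, the map
$$\Psi_x(u,p):=\big(\ell_x(x,u)+\beta f_x(x,u)^Tp,\ \ell_u(x,u)+\beta f_u(x,u)^Tp\big)$$
is injective and has invertible derivative on $\mathbb U\times\mathbb R^n$.

Part (i) says that near optimal decisions of the unperturbed problem are interior, and part (ii) is controllability of the linearization. Part (iii), the regularity of the Hamiltonian, says that the optimality system determines its solutions forward in time. For $f(x,u)=u$ it is the usual twist condition on $u\mapsto\ell_x(x,u)$. It also holds for $f=F(x)+Bu$ and $\ell=\ell_1(x)+\ell_2(u)$ if $DF$ is invertible and $\ell_2$ has positive definite Hessian.

These conditions do not restrict the long run behavior. For instance, let $F$ be any $C^2$ diffeomorphism mapping $\mathbb X$ into its interior, and let $0\in\operatorname{int}\mathbb U$. Then they hold for $f=F(x)+u$ and $\ell=\ell_1(x)+\|u\|_2^2$ whenever $\sup|\ell_1|$ is small.

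The next lemma says that, after an initial phase, a point of a near optimal trajectory almost determines its successor. Part (a) is an approximate version of Mather's graph theorem [16], proved by the two-sided estimates familiar from weak KAM theory.

**Lemma 4.3:** Under Assumption 4.2 there are $\sigma_0>0$ and $K\ge1$ such that the following holds for every potential (2.4) with $\sigma\le\sigma_0$.

(a) Any two trajectories of length $3\nu$, with arbitrary initial values and all residuals at most $\eta$, satisfy
$$|y(\nu+1)-y'(\nu+1)|\le K\big(|y(\nu)-y'(\nu)|+\sqrt\eta\big).$$

(b) For Lebesgue almost every $x_0\in\operatorname{int}\mathbb X$ there is $C(x_0,g)$ such that any two $\delta$-optimal infinite horizon trajectories from $x_0$ satisfy $|y(j)-y'(j)|\le C(x_0,g)\sqrt\delta$ for $j\le\nu$.

**Proof.** Choose $\sigma_0$ so that $\|g\circ h\|_{C^2}\le1$ and $|D_g-D_0|\le\eta_0/2$. Write $V:=V^g_\infty$. Since $\mathbb X$ is bounded, we may assume $\eta\le\eta_0/2$. Since $h$ is bi-Lipschitz, we may work with states instead of outputs. Until the last paragraph, all constants are independent of $g$, of $\eta$ and of the trajectories. We repeatedly use the following fact:

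$(*)$ If $t\ge0$ lies in a bounded range and $p^Ta\le C(|a|^2+t^2)$ for all $a$ in a fixed ball around $0$, then $|p|=O(t)$.

It follows by taking $a$ parallel to $p$ with length a small multiple of $t$, or by letting $a\to0$ if $t=0$.

*Step 1: one-sided expansions.* Call a bounded vector $p$ an *upper slope* at $x$ if
$$V(x+a)\le V(x)+p^Ta+C(|a|^2+\eta)\qquad\text{for }|a|\le r_0,\ x+a\in\mathbb X.$$
*Lower slopes* are defined by the reverse inequality with $-C$.

Consider a trajectory of length $\nu$ with residuals at most $\eta$. By (ii) and the implicit function theorem there are controls, depending in a $C^2$ way on $|a|,|b|\le r_0$ and equal to the given ones for $a=b=0$, which steer $x(0)+a$ to $x(\nu)+b$. By compactness, $r_0$ and the $C^2$ bounds are uniform. By (i), after decreasing $r_0$, these controls are admissible whenever $x(0)+a\in\mathbb X$. If $R(a,b)$ denotes their cost, then
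$$V(x(0)+a)\le R(a,b)+\beta^\nu V(x(\nu)+b),$$
and for $a=b=0$ the two sides differ by at most $\nu\eta$. Taking $b=0$ yields an upper slope at $x(0)$. Taking $a=0$ yields a lower slope at $x(\nu)$.

*Step 2: dependence of the slopes on the point.* For a trajectory as in (a), the point $x(\nu)$ has an $\eta_0$-neighborhood in $\mathbb X$, a lower slope $\bar p$ and an upper slope. By $(*)$ the two slopes differ by $O(\sqrt\eta)$, so
$$V(x(\nu)+a)=V(x(\nu))+\bar p^Ta+O(|a|^2+\eta).$$
The same holds at $x'(\nu)$ with a vector $\bar p'$. Put $t:=d(x(\nu),x'(\nu))$. If $t\le r_0/2$, we evaluate $V(x(\nu)+a)-V(x(\nu))$ by both expansions and find $(\bar p-\bar p')^Ta=O(|a|^2+t^2+\eta)$. Hence
$$|\bar p-\bar p'|\le C\big(d(x(\nu),x'(\nu))+\sqrt\eta\big). \tag{4.2}$$
For $t>r_0/2$ this holds because the slopes are bounded.

*Step 3: propagation.* Consider a trajectory of length $2\nu$ with residuals at most $\eta$, such that $x(0)$ has a fixed neighborhood in $\mathbb X$ and a lower slope $\bar p$. Let $p(\nu)$ be an upper slope at $x(\nu)$. For $j<\nu$ define
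$$p(j):=\nabla(g\circ h)(x(j))+\ell_x+\beta f_x^Tp(j+1),\qquad e(j):=\ell_u+\beta f_u^Tp(j+1),$$
with derivatives taken at $(x(j),u(j))$. Perturb $x(0)$ by a small $a$ and the first $\nu$ controls by a small $v$, and let $\tilde x$ be the new state at time $\nu$. Then
$$\begin{aligned}0&\le J_\nu(x(0)+a,u+v)+\beta^\nu V(\tilde x)-V(x(0)+a)\\&\le(p(0)-\bar p)^Ta+\sum_{j<\nu}\beta^je(j)^Tv(j)+C(|a|^2+|v|^2+\eta).\end{aligned}$$
By $(*)$, the vectors $p(0)-\bar p$ and $e(j)$ are $O(\sqrt\eta)$.

By (iii), the map $(x,u,p)\mapsto(x,\Psi_x(u,p))$ has a Lipschitz inverse on the image of each compact subset of $\mathbb X\times\mathbb U\times\mathbb R^n$. For two such trajectories this gives
$$|u(j)-u'(j)|+|p(j+1)-p'(j+1)|\le C\big(d(x(j),x'(j))+|p(j)-p'(j)|+\sqrt\eta\big).$$
By induction,
$$d(x(j),x'(j))\le C\big(d(x(0),x'(0))+|\bar p-\bar p'|+\sqrt\eta\big)\qquad\text{for }j\le\nu. \tag{4.3}$$
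Applying (4.3) from time $\nu$ on and inserting (4.2) proves (a).

*Step 4: proof of (b).* Optimal trajectories exist by compactness. Step 1 with $\eta=0$ therefore gives an upper slope at every point, so $V-C\|\cdot\|_2^2$ is locally concave in $\operatorname{int}\mathbb X$. By Alexandrov's theorem, such a function has a second order Taylor expansion at almost every point [5]. At such a point $x_0$, the gradient is a lower slope with constants depending on $x_0$ and $g$. By (2.3), the first $2\nu$ residuals of a $\delta$-optimal trajectory are at most $\beta^{-2\nu}\delta$. Now (4.3) with $\bar p=\bar p'=\nabla V(x_0)$ proves (b). $\square$

We can now prove the main result.

**Theorem 4.4:** Let Assumption 4.2 hold, and let $r\ge2$ and $0<\sigma\le\sigma_0$. Then there is $\gamma>0$ such that, for almost every potential (2.4), problem (2.1) has the trajectory turnpike property with exponent $\gamma$ at Lebesgue almost every $x_0\in\operatorname{int}\mathbb X$.

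**Proof.** Choose an integer $A_1$ with $2^{A_1}>2K$, and then $A$ with
$$e^{-A}<\beta^24^{-A_1},\qquad A>(2n_y+r+1)A_1\log2+7. \tag{4.4}$$
For integers $k>\nu$ and $m\ge\Lambda(k)$ put $\varepsilon:=2^{-m}$, $L:=A_1m$ and $\rho:=2^{-L}$. Let $E_{k,m}$ be the set of all $(x_0,g)$ for which two trajectories from $x_0$ with $J_\infty<V_\infty(x_0)+\beta^ke^{-Am}$ satisfy
$$|y(j)-y'(j)|\le\rho\ \text{ for }j\le\nu,\qquad |y(k)-y'(k)|\ge\varepsilon. \tag{4.5}$$
This is a Borel set. Indeed, by compactness, both $V_\infty$ and the infimum of the larger of the two costs over all pairs with (4.5) are lower semicontinuous in $(x_0,g)$.

We fix $x_0$ and show that $E_{k,m}$ has probability at most $e^{-m}$ for large $m$. Since $k\le m^2$, the meaning of "large" will not depend on $k$. Fix the coefficients of all levels other than $L$, and let $\bar g$ be the potential obtained by setting those of level $L$ to zero.

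*Step 1: a model of the optimal dynamics which depends only on $\bar g$.* Let $\Gamma$ be the set of pairs $(y(\nu),y(\nu+1))$ taken from all trajectories of length $3\nu$ whose residuals $D_{\bar g}$ are at most $\rho^2$. Following McShane [18], define $T:\mathbb R^{n_y}\to\mathbb R^{n_y}$ componentwise by
$$T_i(y):=\inf_{(\zeta,\zeta^+)\in\Gamma}\big(\zeta^+_i+K|y-\zeta|\big).$$
This map is $K$-Lipschitz. By Lemma 4.3(a) applied to $\bar g$, we have $|T(\zeta)-\zeta^+|\le K\rho$ for all $(\zeta,\zeta^+)\in\Gamma$.

Put $Q:=2n_ym(k+m+1)+1$. For $\theta\in\{0,\dots,Q-1\}$ let
$$c_\theta(y):=\big(\lfloor y_i/\varepsilon-\theta/Q\rfloor\big)_{i\le n_y}$$
be the cell containing $y$ in a shifted grid of mesh $\varepsilon$. We define $Q$ labelings of level $L$ by
$$z\mapsto c_\theta(\rho z)\,c_\theta(T(\rho z))\cdots c_\theta(T^{m-1}(\rho z)). \tag{4.6}$$
They do not depend on the coefficients of level $L$.

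*Step 2: one of these labelings separates.* Let $(x_0,g)\in E_{k,m}$, and take two trajectories as in the definition of this set. By (2.3) and (4.4), their residuals $D_{\bar g}$ up to time $k+2m+2\nu$ are at most
$$\beta^{-2m-2\nu}e^{-Am}+\frac{2\sigma\rho^3}{1-\beta}\le\rho^2$$
for large $m$. Hence $|y(j+1)-T(y(j))|\le K\rho$ for $\nu\le j\le k+2m$, and therefore
$$|y(j+t)-T^t(y(j))|\le mK^m\rho\qquad\text{for }\nu\le j\le k+m,\ 0\le t<m. \tag{4.7}$$
The same holds for $y'$.

The points $T^t(y(j))$ and $T^t(y'(j))$ with $0\le j\le k+m$ and $0\le t<m$ have $Q-1$ coordinates in total. Each coordinate is closer than $\varepsilon/(2Q)$ to the cell boundaries of at most one of the $Q$ grids. So for some $\theta$, the map $c_\theta$ is constant on the open ball of radius $\varepsilon/(2Q)$ around each of these points. Since $2^{A_1}>2K$ and $Q=O(m^3)$, we have $mK^m\rho<\varepsilon/(2Q)$ for large $m$.

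As $T^t$ is $K^m$-Lipschitz, the word $(c_\theta(T^t(\tilde y)))_{t<m}$ is the same for all $\tilde y$ with $|\tilde y-y(j)|\le\rho$. Thus $y(j)$ has the label
$$W_j=\big(c_\theta(T^t(y(j)))\big)_{t<m}\qquad\text{for }j\le k+m,$$
and likewise for $y'(j)$. The first part of (4.5) gives $W_j=W'_j$ for $j\le\nu$. By (4.7), $W_j=(c_\theta(y(j+t)))_{t<m}$ for $j\ge\nu$, so the labels form chains. By the second part of (4.5), the first letters of $W_k$ and $W'_k$ differ. Hence the labeling (4.6) separates the pair at time $k$.

*Step 3: summation.* Apply Proposition 3.4 with $\delta=\beta^ke^{-Am}$ to each of the $Q$ labelings, and integrate over the remaining coefficients. By (4.4), the probability of $E_{k,m}$ for fixed $x_0$ is at most
$$C\,Q\,2^{(2n_y+r+1)A_1m}e^{(6-A)m}\le e^{-m}$$
for large $m$. These bounds are summable over all pairs with $k\le m^2$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $g$ and almost every $x_0\in\operatorname{int}\mathbb X$ there is $m_0$ such that $(x_0,g)\notin E_{k,m}$ whenever $m\ge m_0$, and Lemma 4.3(b) applies.

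Fix such a pair. By (4.4) we can increase $m_0$ so that $C(x_0,g)e^{-Am/2}\le2^{-A_1m}$ for $m\ge m_0$. The first part of (4.5) is then automatic. So for all $k\ge0$, any two $\delta$-optimal infinite horizon trajectories satisfy
$$|y(k)-y'(k)|\le2^{-m}\qquad\text{if } m\ge m_1:=\lceil\max\{m_0,\Lambda(k)\}\rceil\ \text{ and }\ \beta^{-k}\delta<e^{-Am}. \tag{4.8}$$

Put $\gamma:=(\log2)/A$ and $t:=\beta^{-k}\delta$. If $0<t<e^{-Am_1}$, the largest admissible $m$ in (4.8) gives $|y(k)-y'(k)|\le2t^\gamma$. If $t=0$, the distance is zero. If $t\ge e^{-Am_1}$, then $2^{m_1}t^\gamma\ge1$, and we bound the distance by the diameter of $h(\mathbb X)$. In all cases
$$d(x(k),x'(k))\le Ce^{\Lambda(k)}(\beta^{-k}\delta)^\gamma$$
with $C$ independent of $k$ and $\delta$. Taking for $x'$ an optimal trajectory and using (E) yields (4.1). $\square$

Theorem 4.4 leaves $O(\Lambda(N))$ time instants uncovered. If we only ask for closeness to a set, as in the classical definition, their number is bounded. This gives an equivalence of the kind studied in [11] for individual initial values.

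**Theorem 4.5:** Under the assumptions of Theorem 4.4, for almost every $g$ and almost every $x_0\in\operatorname{int}\mathbb X$, the following statements are equivalent for each nonempty closed set $S\subseteq\mathbb X$.

- (i) The infinite horizon optimal trajectory from $x_0$ satisfies $\operatorname{dist}(x^*(k),S)\to0$.
- (ii) For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $N\in\mathbb N$, all optimal trajectories from $x_0$ for the horizon $N$ satisfy
$$\#\{k\le N\mid\operatorname{dist}(x(k),S)\ge\varepsilon\}\le C_\varepsilon.$$

**Proof.** "(ii) $\Rightarrow$ (i)": By Theorem 4.4, the finite horizon optimal trajectories converge pointwise to $x^*$. Hence $\operatorname{dist}(x^*(k),S)>\varepsilon$ for at most $C_\varepsilon$ indices $k$.

"(i) $\Rightarrow$ (ii)": We first discard a further null set. Let $\varphi=\sum_{z\in I}\psi_{L,z}$ with $\emptyset\ne I\subseteq Z_L$, and let $v$ be a finite sum of powers of $\beta$. There are countably many pairs $(\varphi,v)$. Call $(x_0,g)$ *exceptional* for $(\varphi,v)$ if
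$$V_\infty^{g+t\varphi}(x_0)\le V^g_\infty(x_0)+tv\qquad\text{for all }t\in\mathbb R, \tag{4.9}$$
with strict inequality for all $t<0$. By concavity it suffices to test rational $t$, so this defines a Borel set. If $(x_0,g)$ and $(x_0,g-c\varphi)$ were both exceptional with $c>0$, then
$$V_\infty^{g-c\varphi}<V_\infty^g-cv\le V_\infty^{g-c\varphi}.$$
So each line in direction $\varphi$ contains at most one exceptional point, and the exceptional pairs form a null set. We exclude all these sets.

Now assume (i), and measure distances in the output space. Let $S_\varepsilon$ be the closed $\varepsilon/2$-neighborhood of $h(S)$, and let $F$ be the finite set of times $j$ with $y^*(j)\notin S_\varepsilon$. Choose $\rho=2^{-L}<\varepsilon/4$ with $\operatorname{dist}(y^*(j),S_\varepsilon)>3\rho$ for $j\in F$, and put
$$I:=\{z\in Z_L\mid\operatorname{dist}(\rho z,S_\varepsilon)>\rho\}.$$
The corresponding $\varphi$ vanishes on $S_\varepsilon$ and equals $1$ at all points of $h(\mathbb X)$ farther than $2\rho$ from $S_\varepsilon$. If $I$ is empty, there is nothing to prove.

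The functional $\Phi:=\sum_j\beta^j\varphi(y(j))$ takes the value $v:=\sum_{j\in F}\beta^j$ on $x^*$, so (4.9) holds. As $(x_0,g)$ is not exceptional, equality holds for some $t=-c<0$. Thus every infinite trajectory satisfies
$$c(\Phi-v)\le J_\infty(x_0,u)-V_\infty(x_0).$$
For large $N$, Theorem 4.4 shows that an optimal trajectory for the horizon $N$ has $\varphi(y(j))=1$ for all $j\in F$. By (E), any extension of it then satisfies
$$\sum_{k\notin F}\beta^k\varphi(y(k))\le C_0\beta^N/c.$$
Hence $\operatorname{dist}(y(k),h(S))\ge\varepsilon$ implies $k\in F$ or $\beta^{k-N}\le C_0/c$. The number of such $k\le N$ is bounded independently of $N$. $\square$

The following example shows that Theorem 4.4 is false without the perturbation.

**Example 4.6:** Let $\mathbb X=\mathbb T^2$, $\mathbb U=[-1,1]^2$, $g=0$ and
$$f(x,u)=Hx+u,\qquad H=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad \ell(x,u)=\|u\|_2^2+\beta P(f(x,u))-P(x),$$
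where $P(x)=\sin^2\pi x_1+\sin^2\pi x_2$. Let $\lambda>1$ be the larger eigenvalue of $H$, and let $\beta>\lambda^{-2}$. We have
$$J_N(x_0,u)+P(x_0)=\sum_{k<N}\beta^k\|u(k)\|_2^2+\beta^NP(x(N)). \tag{4.10}$$
Thus $D_0=\|u\|_2^2$, and Assumption 4.2(i) and (ii) hold. Part (iii) holds because $\Psi_x$ is an invertible affine function of $(u,\,p+\nabla P(Hx+u))$. The infinite horizon optimal trajectory is $x^*(k)=H^kx_0$. By ergodicity it is equidistributed for almost every $x_0$.

Choose $\theta\in(0,1)$ with $\lambda^{-2\theta}<\beta$, and put $j:=\lceil\theta N\rceil$. Split a representative of $H^jx_0$ in $[0,1]^2$ into its stable and unstable parts $\zeta_s+\zeta_u$. For large $N$, the control with $u(0)=-\lambda^{1-j}\zeta_u$ and $u=0$ afterwards is admissible and gives $x(j)=\zeta_s$. The minimum of (4.10) is therefore at most
$$C\big(\lambda^{-2j}+\beta^N\lambda^{-2(N-j)}\big)\le C'\beta^Ne^{-2cN}$$
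for some $c>0$. Along an optimal trajectory, $d(x(N),0)$ and all $|u(k)|$ are consequently $O(e^{-cN})$. Solving backwards gives $d(x(N-i),0)=O(\lambda^ie^{-cN})$.

So the finite horizon optimal trajectories stay exponentially close to $0$ for a fixed positive fraction of the horizon, while $x^*$ is equidistributed. The trajectory turnpike property fails at almost every $x_0$.

## 5 The general case

We now drop Assumption 4.2. The state space, the dynamics and the constraints are arbitrary, and $\ell$ is merely bounded. Let $s:\mathbb Y\to\{0,\dots,q-1\}$, $q\ge2$, be any map, and call $s(k):=s(x(k),u(k))$ the *symbol* at time $k$. If $\mathbb U$ is finite, the symbol can be the control itself. If $\mathbb Y$ is totally bounded, it can be the cell containing $(x,u)$ in a partition of prescribed mesh.

The potential now acts on the filter state
$$y(k+1)=\frac{y(k)+s(k)}{2q},\qquad y(0)=0. \tag{5.1}$$
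This is an instance of (2.1) with state constraint set $\mathbb X\times[0,\frac12]$ and $h(x,y)=y$. As optimal trajectories need not exist, we state the result for near optimal ones.

**Theorem 5.1:** Consider problem (2.1) with output (5.1), and let $r\ge2$ and $\sigma>0$. There is $c>0$, depending only on $q$, $r$ and $\beta$, with the following property. For every $x_0\in\mathbb X$ and almost every potential (2.4) there is $N_0$ such that, for $N\ge N_0$, any two trajectories from $x_0$, each $\beta^N$-optimal for the horizon $N$ or for the infinite horizon, satisfy
$$s(k)=s'(k)\qquad\text{for all }k\le N-c\Lambda(N).$$

**Proof.** With $s(j):=0$ for $j<0$ we have $y(k)=\sum_{i\ge1}s(k-i)(2q)^{-i}$. Two reachable values of $y$ whose last $m$ symbols differ are at distance at least $(2q)^{-m}/2$. Let $L$ be minimal with $2^{-L}\le(2q)^{-m}/8$. Label $z\in Z_L$ by the last $m$ symbols of any reachable value within $2^{-L}$ of $2^{-L}z$, and arbitrarily if there is none. This is well defined, and $y(j)$ has the label $s(j-m)\cdots s(j-1)$. With $\nu=0$, this labeling separates at time $k$ any two trajectories with $s(k-1)\ne s'(k-1)$.

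Put $A:=(r+3)\log(2q)+8$, and let $k\ge1$ and $m\ge\Lambda(k)$. Consider the event that two trajectories with $J_\infty<V_\infty+\beta^ke^{-Am}$ have different symbols at time $k-1$. It is open, and by Proposition 3.4 its probability is at most
$$C(2q)^{(r+3)m}e^{(6-A)m}\le e^{-m}$$
for large $m$. By the Borel–Cantelli lemma, almost surely none of these events with large $m$ occurs.

Now take $m=\lceil\Lambda(N)\rceil$ and $c:=2A/|\log\beta|$. For large $N$ and $1\le k\le N-c\Lambda(N)+1$ we have $(1+C_0)\beta^N<\beta^ke^{-Am}$. The assertion follows from (E). $\square$

The order $\Lambda(N)$ arose from balancing two terms in the proof of Proposition 3.4. It is nevertheless optimal, and no other distribution of small Lipschitz potentials improves it.

**Theorem 5.2:** For each $\beta\in(0,1)$ there are a system with countable state space, $\mathbb U=\{0,1\}$, $s(x,u)=u$ and bounded $\ell$, an initial value, a constant $c>0$ and infinitely many horizons $N$ with the following property. For every potential $g$ with Lipschitz constant at most $1$, each optimal control for the horizon $N$ differs from each infinite horizon optimal control at some time $k\le N-c\Lambda(N)$.

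**Proof.** The state is the word of all controls applied so far, starting from the empty word. We may thus prescribe the admissible controls and the costs as arbitrary functions of the past. Subtracting a constant, we assume $g(0)=0$. The effect of the potential on the cost of an isolated control value $1$ is
$$\Delta:=\sum_{i\ge1}\beta^ig(4^{-i})\in[-1,1].$$
We construct a system which learns $\Delta$ from the optimal decisions and then offers a near tie.

*Construction.* Fix an integer $b\ge3$ with $4^{-b}\le\beta^3$. Time is divided into stages $M=2,4,8,\dots$. Stage $M$ consists of
$$R:=\lceil2M|\log\beta|/\log M\rceil$$
rounds followed by a test. Each round and each test is preceded and followed by a pause of $bM$ steps in which only $u=0$ is admissible. The cost $\ell$ is zero unless specified below. The system keeps an interval $[\alpha,\alpha+w]$, which is reset to $[-1,1]$ at the start of each stage.

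A *round* has $M$ steps $j=0,\dots,M-1$, in exactly one of which $u=1$ must be chosen. Put
$$\tau_j:=\alpha+\frac{(j+1)w}M,\qquad c_{M-1}:=\tau_{M-1},\qquad c_j:=(1-\beta)\tau_j+\beta c_{j+1}.$$
Choosing step $j$ costs $-c_j\in[-1,1]$ and replaces the interval by $[\tau_{j-1},\tau_j]$.

The *test* is a single step, at a time $k_M$ which does not depend on the controls. Both control values are admissible. The value $1$ costs $-\alpha-\beta^M/2$ at time $k_M$ and causes the cost $1$ at time $k_M+M$.

*The rounds locate $\Delta$.* All constants below depend only on $\beta$. After a pause we have $y\le4^{-bM}\le\beta^{3M}$. Everything after the next pause is discounted by at least the factor $\beta^{bM}\le\beta^{3M}$. Hence the infinite horizon cost from the start of a round, discounted to that time, is
$$F_j+O(\beta^{3M}),\qquad F_j:=\beta^j(\Delta-c_j),$$
if step $j$ is chosen, whatever the later decisions are. By the definition of $c_j$,
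$$F_j-F_{j+1}=\beta^j(1-\beta)(\Delta-\tau_j).$$
Suppose an infinite horizon optimal control chooses step $j$. Comparison with the neighboring steps gives
$$\Delta\le\tau_j+C\beta^{2M}\ \text{ if }j<M-1,\qquad \Delta\ge\tau_{j-1}-C\beta^{2M}\ \text{ if }j>0.$$
In the two remaining cases the corresponding endpoint of the interval does not change. By induction, $\Delta$ stays within $C\beta^{2M}$ of the interval. After $R$ rounds the interval has length $2M^{-R}\le2\beta^{2M}$, so $\Delta=\alpha+O(\beta^{2M})$ at the test.

*The test separates the horizons.* Let $N:=k_M+M$, and suppose that an optimal control for the horizon $N$ agrees with an infinite horizon optimal control before time $k_M$. On the infinite horizon, the cost of choosing $1$ rather than $0$, discounted to time $k_M$, is
$$\Delta-\alpha-\tfrac12\beta^M+\beta^M+O(\beta^{3M})=\tfrac12\beta^M+O(\beta^{2M}).$$
On the horizon $N$ the delayed cost is not counted and the series for $\Delta$ is truncated, so the same difference is
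$$-\tfrac12\beta^M+O\big(\beta^{2M}+(\beta/4)^M\big).$$
For large $M$ these have opposite signs. The two controls therefore differ at time $k_M=N-M$ at the latest.

Stage $M$ has $O(M^2/\log M)$ steps. Since $M$ runs through the powers of two, also $N=O(M^2/\log M)$. Hence $\Lambda(N)=O(M)$, which proves the claim. $\square$

## 6 Conclusions

We have shown that the turnpike phenomenon in discounted optimal control does not require convergence to an equilibrium. After an arbitrarily small time-invariant random perturbation of the cost, finite horizon solutions follow the infinite horizon solution during all but $O(\sqrt{N\log N})$ steps. This holds for the states of smooth problems satisfying Assumption 4.2, from almost every initial value. It also holds for finite-valued observations of arbitrary systems with bounded cost, if the perturbation may depend on one filter state, and there the order is sharp.

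We do not know whether the order is also sharp under Assumption 4.2. We also leave open whether Theorem 4.4 extends to active constraints with a potential depending on the state only, and whether it has a counterpart in continuous time.
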